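# On the Best Least Squares Fit to a Random Toeplitz Matrix in Spaces Preserving Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

To serve as a conjugate gradient preconditioner, the best least squares fit $\mathcal L_A$ to a matrix $A$ in a linear space $\mathcal L$ should inherit positive definiteness from $A$. We determine how well a space with this property can approximate, on average, an $n\times n$ symmetric Toeplitz matrix whose $n$ parameters are centered, uncorrelated and of equal variance. In dimension $bn$, where $b\to\infty$ and $b=o(n)$, the least relative mean square error is asymptotic to $\frac{\ln 2}{2\pi^2}\frac{\ln b}{b}$. It is attained asymptotically by explicit spaces associated with a fast transform. Moreover, for large even $n$, a unitary copy of the $n$-dimensional dihedral group algebra has a smaller mean error than every algebra diagonalized by a unitary matrix.

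## 1 Introduction

A standard way to precondition a Toeplitz system $T\mathbf x=\mathbf b$ is to replace $T$ by its best least squares (l.s.) fit $\mathcal L_T$, the matrix of a fixed space $\mathcal L$ nearest to $T$ in the Frobenius norm. Circulants were proposed in [3] and the Hartley algebra in [1]. A general theory for the algebras $sd\,U$ of all matrices diagonalized by a unitary $U$ is in [5]. Di Fiore and Zellini [7] found Hartley-type algebras which improve on the Hartley fit, and proved that

$$A\text{ hermitian positive definite}\ \Rightarrow\ \mathcal L_A\text{ hermitian positive definite}\tag{1.1}$$

for a class of spaces including noncommutative group algebras. Di Fiore, Fanelli and Zellini [6] start from the observation that Hartley is not optimal, experiment with the dihedral group algebra $\mathcal D$, and ask in their Problem 5 whether further spaces satisfy (1.1).

Here we ask how far the fit can be improved by using *any* space with this property. Let $\mathbb P$ be the class of all linear subspaces of $\mathbb C^{n\times n}$ satisfying (1.1). Let $T=(t_{|i-j|})_{i,j=0}^{n-1}$, where the $t_k$ are real, uncorrelated, with mean $0$ and variance $1$. Since $\mathbb E\|T\|_F^2=n^2$, the relative mean square error of $\mathcal L$ is

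$$e(\mathcal L)=n^{-2}\,\mathbb E\|T-\mathcal L_T\|_F^2 .$$

Circulants and all Hartley-type algebras have $e(\mathcal L)\to1/3$. Without (1.1), the $n$-dimensional space of symmetric Toeplitz matrices would give the error zero. Our main result is that, if $b\to\infty$ and $b=o(n)$,

$$\inf\{e(\mathcal L):\ \mathcal L\in\mathbb P,\ \dim\mathcal L\le bn\}=\Big(\frac{\ln2}{2\pi^2}+o(1)\Big)\frac{\ln b}{b}.\tag{1.2}$$

For \*-algebras, i.e. matrix algebras containing $I$ and closed under conjugate transposition, the constant is exactly twice as large.

The closest negative results known to us concern eigenvalue clustering, for multilevel Toeplitz matrices [14] and, recently, for algebras with orthogonal Cauchy-like transforms [10]. Particular transforms are compared as approximate diagonalizers of Toeplitz matrices in [16]. These works deal with commutative algebras, whereas (1.2) requires neither commutativity nor closure under multiplication. On the other hand, (1.2) concerns diagonals which do not decay, and makes no assertion on iteration counts for a fixed generating function.

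The paper is arranged as follows.

In Section 2, a space of class $\mathbb P$ is split into simple components, and $e(\mathcal L)$ is rewritten as a mean over positive semidefinite Toeplitz matrices of rank at most two.

In Section 3, we prove the lower bound in (1.2). The main step shows that a typical component acting on a subspace of dimension $s$ has two edges in the frequency domain, each causing an error proportional to $\ln s$. We also show that in dimension $o(n^2)$ the worst case relative error is at least $1/2-o(1)$, which is the reason for studying a mean.

In Section 4, we construct spaces attaining (1.2) and compute their fits by fast transforms. We then return to dimension $n$. Every algebra $sd\,U$ has $e\ge1/4-o(1)$. In contrast, $e\to0.2320\ldots$ for a unitary copy of $\mathcal D$ ($n$ even), and $e\to0.1813\ldots$ for a space of class $\mathbb P$ which is not an algebra.

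Three analytic lemmas are proved in the Appendix.

## 2 The Best Least Squares Fit in a Space of Class $\mathbb P$

By a *Jordan algebra* we mean a real linear space of hermitian matrices which contains $I$ and is closed under squaring. The link between positive projections and Jordan algebras is due to Effros and Størmer [8]; see also [13]. We include a proof of the variant needed here, where $I$ need not belong to $\mathcal L$. All projections are orthogonal.

**Lemma 2.1** *Let $\mathcal L\in\mathbb P$ and $H=\mathcal L_I$. Then $\mathcal L$ is the complex span of $H\mathcal J$, where $\mathcal J$ is a Jordan algebra whose elements commute with the positive definite matrix $H$.*

*Proof.* The map $A\mapsto\mathcal L_A$ preserves hermitian matrices and, by continuity, positive semidefinite ones. In particular, $\mathcal L$ is spanned by the real space $\mathcal L_h$ of its hermitian elements.

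Let $X\in\mathcal L$ be positive semidefinite, let $Q$ project onto $\ker X$, and set $Y=\mathcal L_Q$. From $\operatorname{tr}YX=\operatorname{tr}QX=0$ we get $\operatorname{ran}Y\subset\ker X$. A unit vector $\mathbf v\in\ker X\cap\ker Y$ would give

$$\|\mathcal L_{\mathbf{vv}^*}\|_F^2=\mathbf v^*\mathcal L_{\mathbf{vv}^*}\mathbf v\le\mathbf v^*Y\mathbf v=0,$$

although $\operatorname{tr}\mathcal L_{\mathbf{vv}^*}=\mathbf v^*H\mathbf v>0$. Thus $\operatorname{ran}\mathcal L_Q=\operatorname{ran}Q$. The same argument applied to $Y$ gives $\operatorname{ran}\mathcal L_{I-Q}=\operatorname{ran}(I-Q)$. So $H=\mathcal L_Q+\mathcal L_{I-Q}$ commutes with $Q$, and $HQ=\mathcal L_Q\in\mathcal L$.

Now let $X\in\mathcal L_h$, and let $\sum\xi_jQ_j$, $\xi_1<\xi_2<\cdots$, be the spectral decomposition of $H^{-1/2}XH^{-1/2}$. Suppose that $HQ_l=Q_lH\in\mathcal L$ for $l<j$. For large $c$, the matrix $X-\xi_jH+cH\sum_{l<j}Q_l\in\mathcal L$ is positive semidefinite with kernel $H^{-1/2}\operatorname{ran}Q_j$. This kernel is invariant under $H$, hence equals $\operatorname{ran}Q_j$, and therefore $HQ_j=Q_jH\in\mathcal L$. By induction, $\mathcal J=H^{-1}\mathcal L_h$ consists of hermitian matrices commuting with $H$ and contains their spectral projections. Hence it contains their squares. $\square$

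We use the following classical facts [9, Chapters III, IV]. The algebra $\mathcal J$ is a direct sum of simple ideals $\mathcal J_i$, whose units $P_i$ are mutually orthogonal projections with sum $I$. Each $\mathcal J_i$ has a rank $r_i$ and dimension at least $r_i(r_i+1)/2$. Each of its elements is a combination of $r_i$ mutually orthogonal primitive projections with sum $P_i$. Any two primitive projections of $\mathcal J_i$ are related by $Q'=WQW$, with $W\in\mathcal J_i$ and $W^2=P_i$.

It follows that the primitive projections $Q$ of $\mathcal J_i$ have a common matrix rank $m_i$, the *multiplicity*, and that the eigenvalues of $H$ on $\operatorname{ran}Q$ do not depend on $Q$. The *components* $\mathcal L_i=P_i\mathcal L$ satisfy

$$\mathcal L=\bigoplus_i\mathcal L_i,\qquad s_i:=\operatorname{rank}P_i=m_ir_i,\qquad d_i:=\dim\mathcal L_i\ge r_i^2/2.\tag{2.1}$$

Every \*-algebra belongs to $\mathbb P$, because its fit to $A$ is the mean of $UAU^*$ over the unitary matrices $U$ of its commutant. In this case the components are isomorphic to full matrix algebras, and $d_i=r_i^2$.

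Let $H_i$ be the positive multiple of $HP_i$ such that $\|H_iQ\|_F=1$ for primitive $Q\in\mathcal J_i$. If $A$ is hermitian, $(\mathcal L_i)_A$ is a combination of orthonormal matrices $H_iQ_1,\dots,H_iQ_{r_i}$, where the $Q_l$ depend on $A$ and have sum $P_i$. Thus

$$\|(\mathcal L_i)_A\|_F^2=\sum_{l=1}^{r_i}(\operatorname{tr}AH_iQ_l)^2.\tag{2.2}$$

**The mean error as an integral**

For real $y$ set

$$\mathbf k_y=\frac1{\sqrt n}\Big(e^{2\pi\mathbf iy(j-\frac{n-1}2)/n}\Big)_{j=0}^{n-1},\qquad\mathbf k_y^*\mathbf k_x=D(x-y),\qquad D(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}.$$

The function $|D|$ has period $n$. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, we have

$$|\operatorname{sinc}t|\le|D(t)|\le\frac1{2|t|},\qquad|D(t)-\operatorname{sinc}t|\le\frac1n,\qquad|t|\le\frac n2.\tag{2.3}$$

Let $K_y=[\mathbf k_y\ \ \mathbf k_{-y}]$ and $M_y=K_yK_y^*=\frac2n\big(\cos\frac{2\pi y(i-j)}n\big)_{i,j}$. This is a positive semidefinite Toeplitz matrix of trace $2$. Integrals without limits are over $0\le y\le n/2$. The orthogonality of the cosines gives

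$$\int M_y=I,\qquad\int M_y^2=I+\Delta,\tag{2.4}$$

where $\Delta_{ij}=1/n$ if $i-j$ is even and $\Delta_{ij}=0$ otherwise. Notice that $\Delta$ is positive semidefinite with trace $1$. The same orthogonality gives

$$e(\mathcal L)=\frac\Lambda n-\frac{\|I-\mathcal L_I\|_F^2}{n^2},\qquad\Lambda:=\int\|M_y-\mathcal L_{M_y}\|_F^2,\tag{2.5}$$

and the subtracted term is at most $1/n$. For $\mathcal L\in\mathbb P$ we have $\Lambda=\sum\Lambda_i$, where

$$\Lambda_i=\int\big(\|M_yP_i\|_F^2-\|(\mathcal L_i)_{M_y}\|_F^2\big)=\rho(P_i)+\int\|P_iM_yP_i-(\mathcal L_i)_{M_y}\|_F^2,\tag{2.6}$$

$$\rho(P):=\int\|(I-P)M_yP\|_F^2 .$$

Observe that $\rho(P+P')\le\rho(P)+\rho(P')$ for mutually orthogonal projections $P,P'$.

**Lemma 2.2** *(i) We have $\int\|(\mathcal L_i)_{M_y}\|_F^2\le2r_i$. In particular, $\Lambda_i\ge s_i/3$ if $m_i\ge3$.*

*(ii) Let $m_i=2$, and let $h_1\ge h_2$ be the eigenvalues of $H_i$ on the range of a primitive projection, so that $h_1^2+h_2^2=1$. Then*

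$$\|(\mathcal L_i)_{M_y}\|_F^2\le h_1^2(\operatorname{tr}P_iM_y)^2,\qquad\Lambda_i\ge r_i(h_1-h_2)^2-1.$$

*Proof.* Write $M=M_y$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}MH_iQ_l)^2\le\operatorname{tr}(MQ_l)\operatorname{tr}(MH_i^2Q_l)\le2\operatorname{tr}(MH_i^2Q_l).$$

Sum over $l$ and use (2.4) and $\operatorname{tr}H_i^2=r_i$. This proves (i), since $\int\|MP_i\|_F^2\ge s_i$.

The sum in (2.2) is at most $(\operatorname{tr}MH_i)^2$, whence the first inequality in (ii). If $\mathbf u_1,\mathbf u_2$ are orthonormal eigenvectors of $H_i$ in $\operatorname{ran}Q_l$, then

$$(h_1\mathbf u_1^*M\mathbf u_1+h_2\mathbf u_2^*M\mathbf u_2)^2\le(h_1+h_2)\operatorname{tr}(M^2H_iQ_l).$$

So $\Lambda_i\ge\operatorname{tr}((I+\Delta)Z)$, where $Z=P_i-(h_1+h_2)H_i$ has trace $r_i(h_1-h_2)^2$ and spectral norm at most $1$. $\square$

## 3 A Lower Bound for the Mean Error ($\dim\mathcal L\le bn$)

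**Theorem 3.1** *Let $b\to\infty$ and $b=o(n)$. Uniformly over $\mathcal L\in\mathbb P$ with $\dim\mathcal L\le bn$,*

$$e(\mathcal L)\ge\Big(\frac{\ln2}{2\pi^2}-o(1)\Big)\frac{\ln b}b.$$

*If $\mathcal L$ is a \*-algebra, the constant can be replaced by $\ln2/\pi^2$.*

The frequencies near $0$ and $n/2$, where $\mathbf k_y$ and $\mathbf k_{-y}$ interact, have to be set aside. Given $w>0$, put $Y_j=[jw,\frac n2-jw]$. A projection $P$ of rank $s$ is called *$w$-interior* if

$$5s\le w,\qquad\int_{Y_3}\operatorname{tr}PM_y\ge s/2.$$

**Lemma 3.2** *Let $P$ be a $w$-interior projection of rank $s$. The following estimates hold as $s\to\infty$, uniformly in all other data.*

*(i) $\rho(P)\ge(1/\pi^2-o(1))\ln s$.*

*(ii) If $P=P_i$ for a component of multiplicity $2$, then $\Lambda_i\ge(4\ln2/\pi^2-o(1))\ln s$.*

*Proof.* We may assume $\rho(P)\le\ln s$ and, in (ii), $\Lambda_i\le\ln s$. Set

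$$a=(\ln s)^3,\qquad z=s/a,\qquad\ell=\ln(z/a)\sim\ln s.\tag{3.1}$$

*Step 1: the symbol of $P$.* Consider the $2\times2$ positive semidefinite matrices $G(y)=K_y^*PK_y$ and $G_0(y)=K_y^*(I-P)K_y$. They have trace at most $2$ and satisfy

$$G+G_0=I+D(2y)S,\qquad S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\rho(P)=\int\operatorname{tr}GG_0 .$$

Since $G-G^2=GG_0-D(2y)GS$, $\|GG_0\|_F^2\le4\operatorname{tr}GG_0$ and $\int D(2y)^2=1/2$, we obtain

$$\int\|G-G^2\|_F^2=O(\ln s).\tag{3.2}$$

By (2.4), the formula $(V\mathbf u)(y)=K_y^*\mathbf u$ defines an isometry of $\mathbb C^n$ into $L^2([0,n/2];\mathbb C^2)$. The projection $\Pi=VV^*$ has kernel

$$D(y-y')I+D(y+y')S,\qquad\text{where }|D(y+y')|\le\frac1{4w}\ \text{ for }y,y'\in Y_1.\tag{3.3}$$

Regard $G$ also as a multiplication operator, and let $\|\cdot\|_F$ denote the Hilbert–Schmidt norm of operators as well. Direct expansion gives

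$$\|GK_y^*-K_y^*P\|_F^2=\operatorname{tr}GG_0-D(2y)\operatorname{tr}((G-G^2)S).$$

Hence, by (3.2),

$$\rho(P)=\|GV-VP\|_F^2+O(\sqrt{\ln s}).\tag{3.4}$$

*Step 2: the frequencies occupied by $P$.* The function $\gamma=\operatorname{tr}G$ has integral $s$. It satisfies $|\gamma'|\le4\pi$, because $\|d\mathbf k_y/dy\|\le\pi$. Divide $Y_1$ into cells of length between $1/128$ and $1/64$, and let $\Omega$ be the union of the cells at whose left endpoint $\gamma>1/2$. Then $\gamma>1/4$ on $\Omega$, so $|\Omega|\le4s$, and $\gamma<3/4$ on $Y_1\setminus\Omega$.

If exactly one of two consecutive cells belongs to $\Omega$, then $1/4<\gamma<3/4$ throughout the first one. There the larger eigenvalue of $G$ lies in $[1/8,3/4]$. By (3.2), $\Omega$ is therefore a union of $O(\ln s)$ intervals. Moreover, on $Y_1\setminus\Omega$ we have $\operatorname{tr}GG_0\ge\gamma/4-|D(2y)|\gamma\ge\gamma/8$. Consequently, for large $s$,

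$$|\Omega\cap Y_3|\ge\tfrac12\big(s/2-8\ln s\big)\ge s/5.$$

*Step 3: two edges.* The set $[2w,3w]\setminus\Omega$ has measure at least $s$ and $O(\ln s)$ components, so it contains an interval longer than $2z$. The same holds for $[\frac n2-3w,\frac n2-2w]\setminus\Omega$. Let $\Omega'$ be the part of $\Omega$ between these two gaps, and let $\Omega_1,\Omega_2$ be its leftmost and rightmost thirds, by measure.

Apply Lemma 5.1 to $\Omega_1$, and its mirror image to $\Omega_2$. We obtain points $x_1<\sup\Omega_1$ and $x_2>\inf\Omega_2$, so that $x_2-x_1\ge s/15>2z$. The disjoint windows $[x_j-z,x_j+z]$ meet $\Omega'$. Hence they lie in $Y_1$ and do not meet $\Omega\setminus\Omega'$. Also, $\Omega'$ coincides with $\Omega_1$ to the left of $x_1$, and with $\Omega_2$ to the right of $x_2$. Thus, with $\epsilon_1=1$ and $\epsilon_2=-1$,

$$x_j+\epsilon_jt\in\Omega,\qquad x_j-\epsilon_jt\notin\Omega\qquad(j=1,2)$$

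for all $t\in[a,z]$ outside a set $\Theta$ satisfying

$$\int_\Theta\frac{dt}t=O(\ln\ln s).\tag{3.5}$$

By (3.2), $G(y)$ is within $O((\ln s)^{-1/2})$ of a projection, except on a set of measure $O(\ln^2s)=o(a)$. We add the corresponding values of $t$ to $\Theta$, which preserves (3.5). For $t\in[a,z]\setminus\Theta$ we now have

$$G(x_j-\epsilon_jt)=o(1),\qquad G(x_j+\epsilon_jt)=\text{a nonzero projection}+o(1).\tag{3.6}$$

*Step 4: proof of (i).* Since $(I-\Pi)V=0$,

$$\|GV-VP\|_F^2\ge\|(I-\Pi)G\Pi\|_F^2=\tfrac12\|G\Pi-\Pi G\|_F^2.$$

By (3.3), on $Y_1\times Y_1$ the commutator has kernel $D(y-y')(G(y)-G(y'))+O(1/w)$. Restrict it to the four disjoint sets of points $(x_j\pm t,x_j\mp t')$ with $t,t'\in[a,z]\setminus\Theta$. There the remainder has $L^2$ norm $O(z/w)=o(1)$, while $\|G(y)-G(y')\|_F\ge1-o(1)$ by (3.6). Finally,

$$\int_a^z\!\!\int_a^z\operatorname{sinc}^2(t+t')\,dt\,dt'=\frac\ell{2\pi^2}+O(1),$$

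and the removal of $\Theta$ changes this integral by $O(\ln\ln s)$. Now (2.3) and (3.4) give (i).

*Step 5: proof of (ii).* Lemma 2.2(ii) and $\Lambda_i\le\ln s$ imply $h_1^2=1/2+o(1)$. Wherever $G$ is within $o(1)$ of a projection of rank one, the last integrand in (2.6) is at least $\operatorname{tr}G^2-h_1^2\gamma^2=1/2-o(1)$. These points form a set of measure $O(\ln s)$. After enlarging $\Theta$ once more, the nonzero projection in (3.6) is therefore $I$.

Fix $\tau_0>0$ and take the triples $(f,g,\lambda)$ of Lemma 5.2. For $j=1,2$ and each coordinate vector $\mathbf e$ of $\mathbb C^2$, set $\tilde f(y)=f(\epsilon_j(y-x_j))\mathbf e$, and define $\tilde g$ in the same way. On each window the kernel of $\Pi$ is $\operatorname{sinc}(y-y')I+O(1/w)$. So Lemma 5.2(iii) shows that $\mathbf u=V^*\tilde f$ has norm $1-o(1)$ and that $\|V^*\tilde g\|=o(1)$.

Since $|f|^2,|g|^2\le1/(\ell|t|)$, relations (3.5) and (3.6) show that $G$ acts on $\tilde f,\tilde g$ as multiplication by $\chi_+(\epsilon_j(y-x_j))$, up to $o(1)$ in norm. By Lemma 5.2(i), the operator $X=(GV-VP)^*$ satisfies

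$$X\tilde f=(\lambda I-P)\mathbf u+o(1),\qquad X\tilde g=\sqrt{\lambda(1-\lambda)}\,\mathbf u+o(1).$$

The eigenvalues of $P$ are $0$ and $1$. Therefore

$$\|X\tilde f\|^2+\|X\tilde g\|^2\ge\min(\lambda,1-\lambda)^2+\lambda(1-\lambda)-o(1)=\min(\lambda,1-\lambda)-o(1).$$

The Gram matrix of all the $\tilde f,\tilde g$ is $I+o(1)$. Each value of $\tau$ gives eight pairs, and these values are spaced by $2\pi/\ell$. Bessel's inequality yields

$$\|X\|_F^2\ge\frac{8\ell}{2\pi}\Big(\int_{-\tau_0}^{\tau_0}\min(\lambda_\tau,1-\lambda_\tau)\,d\tau-o(1)\Big).$$

As $\tau_0$ is arbitrary, (5.1), (3.4) and $\Lambda_i\ge\rho(P)$ prove (ii). $\square$

*Proof of Theorem 3.1.* Since $1/n=o(\ln b/b)$, by (2.5) it suffices to bound $\Lambda/n$. We may assume $\Lambda\le n\ln b/b$. Set $w=15\sqrt{bn}=o(n)$ and $s_0=b/\ln^2b$. By (2.1), all components with $m_i\le2$ satisfy $5s_i\le w$. We discard three families of components.

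1. Those with $m_i\ge3$. By Lemma 2.2(i), the sum of their $s_i$ is at most $3\Lambda=o(n)$.

2. Those with $m_i\le2$ for which $P_i$ is not $w$-interior. The sum of their $s_i$ is at most $2\int_{[0,n/2]\setminus Y_3}\operatorname{tr}M_y=24w=o(n)$.

3. The remaining ones with $s_i<s_0$. Collect their projections into sums of rank between $s_0$ and $2s_0$, with a remainder of rank less than $s_0$. For large $n$ each sum is $w$-interior and has $\rho\ge1$ by Lemma 3.2(i). By the subadditivity of $\rho$, there are at most $\Lambda$ such sums. So the total rank is at most $2s_0\Lambda+s_0=o(n)$.

The other components satisfy $\sum s_i=(1-o(1))n$ and $\ln s_i\ge(1-o(1))\ln b$. If $m_i=2$, use Lemma 3.2(ii) and $d_i\ge s_i^2/8$. If $m_i=1$, use Lemma 3.2(i), $d_i\ge s_i^2/2$ and $1>\ln2$. In both cases

$$\Lambda_id_i\ge\Big(\frac{\ln2}{2\pi^2}-o(1)\Big)s_i^2\ln b.$$

By the Cauchy–Schwarz inequality,

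$$\Lambda\,bn\ge\Big(\sum\sqrt{\Lambda_id_i}\Big)^2\ge\Big(\frac{\ln2}{2\pi^2}-o(1)\Big)n^2\ln b.$$

For a \*-algebra, $d_i=r_i^2$ doubles both bounds on $d_i$. $\square$

**The worst case**

No estimate like (1.2) can hold for all Toeplitz matrices simultaneously.

**Proposition 3.3** *If $\mathcal L\in\mathbb P$ and $\dim\mathcal L=o(n^2)$, there is a positive definite symmetric Toeplitz matrix $T$ with $\|T-\mathcal L_T\|_F\ge(\frac12-o(1))\|T\|_F$.*

*Proof.* On $Y=[n/8,3n/8]$ we have $K_y^*K_y=I+O(1/n)$ and $\|M_y\|_F^2=2+o(1)$. It suffices to find $y\in Y$ where the squared error of $M_y$ is at least $1/2-o(1)$, and then to add a small multiple of $I$. Set $G_i=K_y^*P_iK_y$.

If some $G_i(y)$ has the eigenvalue $1/2$, the squared error is at least $2\|(I-P_i)M_yP_i\|_F^2\ge1/2-o(1)$. If at some $y$ all eigenvalues of all $G_i$ are less than $1/2$, then $\|\mathcal L_{M_y}\|_F^2\le\sum\operatorname{tr}G_i^2\le1$, and the squared error is at least $1$.

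In the remaining case, by continuity, one $G_i$ has an eigenvalue greater than $1/2$ throughout $Y$. Thus $\|M_yP_i\|_F^2\ge1/2-o(1)$ on $Y$. Since $r_i=o(n)$, Lemma 2.2(i) provides $y\in Y$ with $\|(\mathcal L_i)_{M_y}\|_F=o(1)$. $\square$

**Problem 1:** For each $\varepsilon>1/2$, are there spaces in $\mathbb P$ of dimension $O(n)$ whose relative error is at most $\varepsilon$ on every symmetric Toeplitz matrix?

## 4 Spaces Attaining the Bound and the Computation of $\mathcal L_T$

The proof of Theorem 3.1 suggests using real symmetric blocks with multiplicity two. Let $N=\lfloor n/2\rfloor$, and let $F$ be the $n\times N$ matrix with columns $\mathbf k_p$, $p=\frac12,\frac32,\dots,N-\frac12$. The columns of $F$ and $\bar F$, together with $\mathbf k_{n/2}$ if $n$ is odd, form an orthonormal basis.

Given mutually orthogonal real projections $E_j$ of order $N$ with sum $I$, define

$$\mathcal A(E)=\Big\{FXF^*+\bar FXF^T+c\,\mathbf k_{n/2}\mathbf k_{n/2}^*:\ X=\sum_jE_jXE_j,\ c\in\mathbb C\Big\},$$

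where the last term is omitted for even $n$. This is a \*-algebra. Let $\mathcal S(E)$ be its subspace defined by $X=X^T$. The fit to $A$ in $\mathcal A(E)$ has

$$X=\tfrac12\sum_jE_j(F^*AF+F^TA\bar F)E_j,\qquad c=\mathbf k_{n/2}^*A\mathbf k_{n/2},$$

and the fit in $\mathcal S(E)$ is obtained by replacing $X$ with $(X+X^T)/2$. So both spaces belong to $\mathbb P$.

The vector $\mathbf c_y=F^*\mathbf k_y=(D(y-p))_p$ is real. For $A=M_y$ both fits have $X=\sum E_j(\mathbf c_y\mathbf c_y^T+\mathbf c_{-y}\mathbf c_{-y}^T)E_j$. Thus the two spaces have the same mean error $e$, and (2.4), (2.5) give

$$ne\le n+1-2\sum_j\int\|E_j\mathbf c_y\|^4 .\tag{4.1}$$

Since $\int\|\mathbf c_{-y}\|^2=O(\ln n)$ by (2.3), the two sides of (4.1) differ by $O(\ln n)$.

We now choose the $E_j$ by modifying the Fourier basis around each boundary between two blocks. This device is borrowed from lapped orthogonal bases [4], [12]; here it is applied in the frequency domain. For even $r$, let $B$ be the $r\times r$ matrix

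$$B_{pq}=\int_0^\infty\operatorname{sinc}(t-p)\operatorname{sinc}(t-q)\,dt,\qquad p,q=-\tfrac{r-1}2,\dots,\tfrac{r-1}2.\tag{4.2}$$

Reversing its rows and columns gives $I-B$. So its eigenvalues $\beta_1\le\dots\le\beta_r$ lie in $[0,1]$ and are symmetric about $1/2$. Let $Q_r$ be a real orthogonal matrix of corresponding eigenvectors, in this order. Put $\nu=\lfloor N/r\rfloor$ and form the $N\times N$ matrix

$$Q=\operatorname{diag}(I_{r/2},Q_r,\dots,Q_r,I)$$

with $\nu-1$ copies of $Q_r$. Its rows and columns are indexed by $\frac12,\dots,N-\frac12$, so the $j$th copy is centered at $jr$. Let $I_j=[(j-1)r,jr]$ for $j<\nu$, and $I_\nu=[(\nu-1)r,N]$. Define $E_j$ as the projection onto the span of the columns of $Q$ with index in $I_j$.

**Theorem 4.1** *For this choice, if $r\to\infty$ and $r=o(n)$,*

$$\dim\mathcal S(E)\sim\frac{nr}4,\qquad\dim\mathcal A(E)\sim\frac{nr}2,\qquad e\le\Big(\frac{2\ln2}{\pi^2}+o(1)\Big)\frac{\ln r}r .$$

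*Consequently both constants in Theorem 3.1 are sharp, and (1.2) holds.*

*Proof.* The dimensions follow from $\operatorname{rank}E_j=|I_j|$. For a column $\mathbf q$ of $Q$ with index in $I_j$, the function $\mathbf q^T\mathbf c_y$ has norm $1$ in $L^2(-n/2,n/2)$. Let $\omega(\mathbf q)$ be its squared norm outside $I_j$. Restrict the $j$th integral in (4.1) to $I_j$ and use $x^2\ge2x-1$. This gives

$$ne\le2+4\sum_{\mathbf q}\omega(\mathbf q).$$

By (2.3), the columns of the two identity blocks contribute $O(\ln r)$ to the sum.

Consider the $r$ columns of the $j$th copy of $Q_r$. The points at distance greater than $r$ from $jr$, modulo $n$, contribute $O(1)$ in total, again by (2.3). It remains to integrate over $[jr,jr+r]$ for the first $r/2$ columns, and over $[jr-r,jr]$ for the others. Replacing $D$ by sinc changes the square root of this total by at most $(2r^2/n^2)^{1/2}\le1$. After the replacement the total is at most

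$$\sum_{l\le r/2}\beta_l+\sum_{l>r/2}(1-\beta_l)\le\Big(\frac{\ln2}{\pi^2}+o(1)\Big)\ln r,$$

by Lemma 5.3. There are at most $n/(2r)$ copies, and the estimate for $e$ follows.

Finally, choose even $r=(4-o(1))b$ for $\mathcal S(E)$, and $r=(2-o(1))b$ for $\mathcal A(E)$, so that the dimension does not exceed $bn$. $\square$

**Computing $\mathcal L_T$**

Set $\sigma_p=\sum_{k=1}^{n-1}t_k\sin(2\pi kp/n)$. Summing geometric progressions gives the familiar Cauchy-like form of $T$ in the Fourier basis:

$$\mathbf k_p^*T\mathbf k_p=t_0+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)t_k\cos\frac{2\pi kp}n,\qquad\mathbf k_p^*T\mathbf k_q=\frac{(-1)^{q-p+1}(\sigma_q-\sigma_p)}{n\sin(\pi(q-p)/n)},\tag{4.3}$$

where $q-p\in\mathbb Z\setminus n\mathbb Z$. After $O(n\log n)$ arithmetic operations (a.o.), each entry of $F^*TF$ is thus available at constant cost. Each block of the fit depends on a submatrix of order $O(r)$.

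Suppose that $Q_r$, which does not depend on $T$ or $n$, is known. For positive definite $T$, the blocks of $\mathcal L_T$ and their Cholesky factors are then computable in $O(n\log n+nr^2)$ a.o. Each system with matrix $\mathcal L_T$ is subsequently solved in $O(n\log n+nr)$ a.o.

**Spaces of dimension $n$**

**Example 1.** By (4.3), the diagonal of $T$ in a Fourier basis has mean squared norm $(2/3+o(1))n^2$. This holds both for integer and for half-integer frequencies. So the symmetric $(\pm1)$-circulants have $e\to1/3$. Each Hartley-type algebra of [6, (3.5)] is commutative and contains one of these two spaces. In the corresponding Fourier basis, its matrices have nonzero entries only in the positions $(p,\pm p)$, modulo $n$. By (4.3), the off-diagonal entries of $T$ in these positions have total mean square $O(n)$. Hence all eight Hartley-type algebras have $e\to1/3$. $\square$

**Example 2.** Fix $r\ge1$, and let the $E_j$ project onto groups of $r$ consecutive coordinates, the last group being possibly shorter. The integral of $D(y)^2D(y-h)^2$ over a period is

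$$\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)^2\cos\frac{2\pi kh}n .$$

It tends to $2/3$ for $h=0$, and to $1/(\pi h)^2$ for a fixed integer $h\ne0$. Since (4.1) is an equality up to $O(\ln n)$,

$$\lim_{n\to\infty}e=\frac13-\frac2{\pi^2r}\sum_{h=1}^{r-1}\frac{r-h}{h^2}.\tag{4.4}$$

For large $r$ this is asymptotic to $2\ln r/(\pi^2r)$. So plain Fourier blocks have the optimal order, but their error exceeds that of Theorem 4.1 by the factor $1/\ln2$. $\square$

**Theorem 4.2** *As $n\to\infty$, the following hold.*

*(i) Uniformly over unitary $U$, $e(sd\,U)\ge1/4-o(1)$.*

*(ii) For even $n$, an algebra unitarily similar to the dihedral group algebra $\mathcal D$ has $e\to\frac13-\frac1{\pi^2}<\frac14$.*

*(iii) A space in $\mathbb P$ of dimension at most $n$ has $e\to\frac13-\frac3{2\pi^2}$.*

*Proof.* For (iii), take $\mathcal S(E)$ in Example 2 with $r=3$.

The dihedral group of order $n$ has $\lfloor(n-2)/4\rfloor$ irreducible representations of degree two, and two or four of degree one. So $\mathcal D$ is unitarily similar to the direct sum of $\lfloor(n-2)/4\rfloor$ algebras $\mathbb C^{2\times2}\otimes I_2$ and a diagonal algebra of order two or four. The algebra $\mathcal A(E)$ of Example 2 with $r=2$ takes this form when its last component is replaced by a diagonal algebra. This changes $\Lambda$ by $O(1)$, and (4.4) gives (ii).

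For (i) we use the known inequality $\mathbb E|\xi+\xi'|\ge\mathbb E|\xi|$ for independent, identically distributed real variables. To check it, let $p$ be the probability that $\xi\ge0$, and let $\mu_\pm$ be the means of the positive and negative parts of $\xi$. Then

$$\mathbb E|\xi+\xi'|\ge2p\mu_++2(1-p)\mu_-+2|(1-p)\mu_+-p\mu_-|\ge(1+(1-2p)^2)(\mu_++\mu_-),$$

where the last step uses $|x|\ge(1-2p)x$. Now index the entries of $\mathbf v\in\mathbb C^{n'}$ by $\alpha=-\frac{n'-1}2,\dots,\frac{n'-1}2$. The Cauchy–Schwarz inequality and the preceding one give

$$\|\mathbf v*\mathbf v\|^2\le\sum_{\alpha,\alpha'}(n'-|\alpha+\alpha'|)|v_\alpha|^2|v_{\alpha'}|^2\le\|\mathbf v\|^2\sum_\alpha(n'-|\alpha|)|v_\alpha|^2.\tag{4.5}$$

Let $\varphi$ be the Fejér mean of degree $\lfloor\sqrt n\rfloor$ of the indicator of $[0,\pi]$. Then $0\le\varphi\le1$ and $\varphi(\theta)+\varphi(-\theta)=1$. For a column $\mathbf u$ of $U$, let $\mathbf v^\pm$ be its convolutions with the Fourier coefficients of $\varphi(\pm\theta)$. They have length $n'=n+2\lfloor\sqrt n\rfloor$, and $\|\mathbf v^+\|^2+\|\mathbf v^-\|^2\le1$. By Parseval's identity, the triangle inequality and (4.5),

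$$\int\varphi\Big(\frac{2\pi y}n\Big)^4(\mathbf u^*M_y\mathbf u)^2\le\frac{(\|\mathbf v^+*\mathbf v^+\|+\|\mathbf v^-*\mathbf v^-\|)^2}n\le\frac1n\sum_\alpha(n'-|\alpha|)\big(|v_\alpha^+|^2+|v^-_\alpha|^2\big).$$

For each $\alpha$, the sum of $|v_\alpha^+|^2+|v^-_\alpha|^2$ over the columns of $U$ is at most the mean of $\varphi(\theta)^2+\varphi(-\theta)^2$, hence at most $1$. The right-hand sides therefore add up to at most $(3/4+o(1))n$.

For $\mathcal L=sd\,U$ we have $\sum_{\mathbf u}(\mathbf u^*M_y\mathbf u)^2=\|\mathcal L_{M_y}\|_F^2\le4$. Since $\varphi\to1$ on $(0,\pi)$, removing the factor $\varphi^4$ costs $o(n)$. Now (2.4) and (2.5) give (i). $\square$

**Problem 2:** What is the limit, if it exists, of the least mean error in $\mathbb P$ in dimension $bn$ for fixed $b$, and in particular for $b=1$?

## 5 Appendix

In the first two lemmas $s\to\infty$, and $a,z,\ell$ are as in (3.1). We write $\chi_\Omega$ for the indicator of $\Omega$, and $\chi_\pm$ for those of the two half-lines. The first proof rests on the formula for the distribution of the Hilbert transform of an indicator, due to Stein and Weiss [15], which we derive by Boole's argument [2].

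**Lemma 5.1** *Let $\Omega\subset\mathbb R$ be a union of $O(\ln s)$ intervals, with $s/15\le|\Omega|\le4s$. There is $x<\sup\Omega$ such that $x+t\in\Omega$ and $x-t\notin\Omega$ for all $t\in[a,z]$ outside a set $\Theta$ with $\int_\Theta dt/t=O(\ln\ln s)$.*

*Proof.* Up to endpoints, write $\Omega$ as a union of $k$ disjoint intervals $[\alpha_j,\alpha_j']$, in increasing order. For $x\notin\Omega$,

$$\int_\Omega\frac{dy}{y-x}=\ln R(x),\qquad R(x)=\prod_{j=1}^k\frac{x-\alpha_j'}{x-\alpha_j}.$$

Let $\xi=1+|\Omega|/(5ka)$. The function $R$ tends to $+\infty$ as $x\uparrow\alpha_j$, vanishes at each $\alpha'_j$, and tends to $1$ at $-\infty$. So $R=\xi$ has a root $\zeta_j$ in the gap to the left of each $\alpha_j$. These are all the roots of the polynomial $\xi\prod(x-\alpha_j)-\prod(x-\alpha'_j)$. Hence $R>\xi$ on each $(\zeta_j,\alpha_j)$, and the formula for the sum of the roots gives

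$$\sum_j(\alpha_j-\zeta_j)=\frac{|\Omega|}{\xi-1}=5ka.$$

One of these intervals therefore contains a point $x$ at distance at least $a$ from $\Omega$. The points $y>x+z$ contribute at most $\ln(1+|\Omega|/z)$ to $\ln R(x)$, and the contribution of the points $y<x-z$ is not positive. Thus

$$\int_a^z\big(\chi_\Omega(x+t)-\chi_\Omega(x-t)\big)\frac{dt}t\ge\ln\xi-\ln(1+|\Omega|/z)\ge\ell-O(\ln\ln s).$$

The difference of the indicators is $1$ when $t$ has the required property, and at most $0$ otherwise. $\square$

Let $\Pi_\infty$ denote convolution with sinc, i.e. the projection of $L^2(\mathbb R)$ onto the functions whose Fourier transform $\int_{\mathbb R}f(t)e^{-2\pi\mathbf i\xi t}dt$ is supported in $[-\frac12,\frac12]$. Set $\lambda_\tau=1/(1+e^{-2\pi\tau})$, so that

$$\int_{\mathbb R}\min(\lambda_\tau,1-\lambda_\tau)\,d\tau=\frac{\ln2}\pi,\qquad\int_{\mathbb R}\lambda_\tau(1-\lambda_\tau)\,d\tau=\frac1{2\pi}.\tag{5.1}$$

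The following functions come from the classical diagonalization of the Hilbert transform by the Mellin transform:

$$f_\tau(t)=\frac{e^{-\mathbf i\pi t}|t|^{-1/2+\mathbf i\tau}}{\sqrt\ell}\Big(\sqrt{\lambda_\tau}\,\chi_{[a,z]}(t)-\mathbf i\sqrt{1-\lambda_\tau}\,\chi_{[-z,-a]}(t)\Big),$$

$$g_\tau(t)=\frac{e^{-\mathbf i\pi t}|t|^{-1/2+\mathbf i\tau}}{\sqrt\ell}\Big(\sqrt{1-\lambda_\tau}\,\chi_{[a,z]}(t)+\mathbf i\sqrt{\lambda_\tau}\,\chi_{[-z,-a]}(t)\Big).$$

**Lemma 5.2** *Fix $\tau_0>0$. Let $(f,g,\lambda)$ range over the triples $(f_\tau,g_\tau,\lambda_\tau)$ and $(\bar f_\tau,\bar g_\tau,\lambda_\tau)$ with $\tau\in\frac{2\pi}\ell\mathbb Z$, $|\tau|\le\tau_0$. Then:*

*(i) $\chi_+f=\lambda f+\sqrt{\lambda(1-\lambda)}\,g$ and $\chi_+g=\sqrt{\lambda(1-\lambda)}\,f+(1-\lambda)g$.*

*(ii) The Gram matrix of all these functions is $I+o(1)$ in the spectral norm.*

*(iii) Uniformly over the triples, $\|\Pi_\infty f-f\|=o(1)$ and $\|\Pi_\infty g\|=o(1)$.*

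*Proof.* Assertion (i) is checked on each half-line. Write $f_\tau=e^{-\mathbf i\pi t}\phi_\tau$ and $g_\tau=e^{-\mathbf i\pi t}\psi_\tau$. The functions $\phi_\tau,\psi_\tau$ are orthonormal, by the spacing of the values of $\tau$. The product of any two of them has total variation $O(1/a)$, so its integral against $e^{-2\pi\mathbf it}$ is $O(1/a)$. There are $O(\ell)=o(a)$ functions, and (ii) follows.

With the principal branch of the power, the function

$$h(t)=(t+\mathbf ia)^{-1/2+\mathbf i\tau}\frac{\mathbf iz}{t+\mathbf iz}$$

belongs to the Hardy space of the upper half-plane. So its Fourier transform is supported in $[0,\infty)$. Its $L^2$ norm on $\{|t|<a\}\cup\{|t|>z\}$ is $O(1)$. For $a\le|t|\le z$, it differs from $(t+\mathbf i0)^{-1/2+\mathbf i\tau}$ by $O(|t|^{-1/2}(a/|t|+|t|/z))$. Since $\sqrt{\lambda_\tau}\,e^{-\pi\tau}=\sqrt{1-\lambda_\tau}$, we obtain

$$\big\|\phi_\tau-\sqrt{\lambda_\tau/\ell}\;h\big\|=O(\ell^{-1/2}).$$

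Replacing $a,z$ with $-a,-z$ in $h$ shows in the same way that $\psi_\tau$ is within $O(\ell^{-1/2})$ of a function whose Fourier transform is supported in $(-\infty,0]$. Moreover, $\phi_\tau$ has total variation $O(a^{-1/2})$, so its Fourier transform has $L^2$ norm $O(a^{-1/2})$ on $[1,\infty)$. Multiplication by $e^{-\mathbf i\pi t}$ shifts the frequencies by $-1/2$. This proves (iii) for $f_\tau,g_\tau$, and for their conjugates because sinc is real. $\square$

The last lemma is a variant, for the matrix (4.2), of the Landau–Widom law for time and frequency limiting operators [11].

**Lemma 5.3** *The eigenvalues of $B$ satisfy $\sum_l\min(\beta_l,1-\beta_l)\le(\ln2/\pi^2+o(1))\ln r$ as $r\to\infty$.*

*Proof.* The functions $\operatorname{sinc}(t-p)$, $p\in\frac12+\mathbb Z$, form an orthonormal basis of $\operatorname{ran}\Pi_\infty$. Let $\Pi_r$ project onto the span of those with $|p|<r/2$. Then $B$ represents $\Pi_r\chi_+\Pi_r$, and $\operatorname{tr}(B-B^2)=\|\chi_+\Pi_r\chi_-\|_F^2$.

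Suppose that a set of indices $p$ and a set of points $t$ are at distance at least $r/8$, and that one of them lies in an interval of length $r$. Then $\operatorname{sinc}^2(t-p)$, summed and integrated over these sets, gives $O(1)$. Hence $\|\chi_{[-r/4,r/4]}(\Pi_\infty-\Pi_r)\|_F=O(1)$. Splitting the indices of $\Pi_r$ at $r/8$ also gives $\|\chi_{(r/4,\infty)}\Pi_r\chi_-\|_F=O(1)$, and the mirror estimate holds as well. Therefore

$$\operatorname{tr}(B-B^2)=\Big(\|\chi_{[0,r/4]}\Pi_\infty\chi_{[-r/4,0]}\|_F+O(1)\Big)^2=\Big(\frac1{2\pi^2}+o(1)\Big)\ln r.\tag{5.2}$$

Now apply Lemma 5.2 with $s=r$. Since $\|(\Pi_\infty-\Pi_r)\chi_{[-z,z]}\|_F^2=O(z/r)=o(1)$, each $u=\Pi_rf$ satisfies $\|u\|=1-o(1)$ and $\|Bu-\lambda u\|=o(1)$. The function

$$\vartheta(x)=2x(1-x)-\min(x,1-x)$$

is continuous and nonnegative on $[0,1]$. By polynomial approximation, $\langle\vartheta(B)u,u\rangle=\vartheta(\lambda)+o(1)$. Sum over the triples, use Bessel's inequality, and let $\tau_0$ be arbitrarily large. By (5.1),

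$$\operatorname{tr}\vartheta(B)\ge\frac{2\ell}{2\pi}\Big(\int_{\mathbb R}\vartheta(\lambda_\tau)\,d\tau-o(1)\Big)=\Big(\frac{1-\ln2}{\pi^2}-o(1)\Big)\ln r.$$

Subtracting this from twice (5.2) proves the lemma. $\square$
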